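# Sharp Non-Asymptotic Volume Laws for Discontinuities in Sparse Mixture-of-Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

A Sparse Mixture-of-Experts (SMoE) layer sends each input in $\mathbb R^D$ to the $k$ best-scoring of $M$ experts, so its output can jump wherever scores tie at the selection threshold. Tran Huu et al. (2026) graded these discontinuities by order. For one fixed router with independent rows, they proved that the $\epsilon$-thickenings of orders $n$ and $m$ in a ball of radius $R\to\infty$ have volume ratio proportional to $(\epsilon/R)^{n-m}$. We determine this ratio at every scale and for every model size. If $k\le M/2$, every $n+2$ router rows are well conditioned, and the biases are moderate, then for $m<n$ the ratio is of order

$$\min\Big\{1,\ \frac{\epsilon k\sqrt{D\log(M/k)}}{R}\Big\}^{n-m},$$

uniformly in $M,k,D,R,\epsilon$. The number of experts may far exceed the dimension. We give the leading term with a uniform error, and evaluate it in closed form for incoherent routers. For arbitrary biases we prove upper bounds with optimal constants. The main tool is a bound on the joint density of consecutive score gaps by a mixed volume. It also gives occupation-time bounds, controls the cost of local smoothing, and removes the correlation restrictions from a recent near-tie inequality for Gaussian vectors.

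## 1 Introduction

Mixtures of experts (Jacobs et al., 1991) with Top-$k$ gating (Shazeer et al., 2017; Fedus et al., 2022) let a Transformer grow without a matching growth in the computation spent on each token. The price is discontinuity. When an active and an inactive expert have nearly equal scores, a small change of the input exchanges them. How much of the input space is exposed to such exchanges matters for stability, and for the cost of any method that smooths them.

Tran Huu et al. (2026) call a tie among $n+1$ scores at the threshold an order-$n$ discontinuity. Their main geometric result (Theorems 4.4 and 4.7 there) compares the volumes $U_n(R)$ of the thickened discontinuities in a large ball:

$$U_n(R)/U_m(R)=C\,(\epsilon/R)^{n-m}\,\big(1+O(1/R)\big).$$

The prefactor involves a sum of $\binom M{n+1}$ slice densities, each known only to lie in an interval. The error term depends on the router in an unspecified way, and the router must have linearly independent rows. The theorem therefore does not decide whether low orders dominate in a model of a given size.

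Other work treats neighbouring questions. Rastegar (2026) estimates the first-order boundary mass of Top-1 routers by summing over pairs of experts. Su et al. (2026) study expressivity through the sum of the $k$ largest scores, a convex function that we also use. In probability, the anti-concentration inequality of Nazarov (2003) has analogues for a single order statistic (Kozbur, 2021) and for a difference of two maxima (Belloni et al., 2024), and a sharp form in terms of Gaussian width (Chernozhukov & Koike, 2026). These bounds are linear in $\epsilon$. The closest higher-order result we know is due to Shen (2026), who bounds by $O(\epsilon^n\log^{n/2}M)$ the probability that the $n+1$ largest coordinates of a Gaussian vector nearly tie. That bound needs conditions on the signs of covariances or on regression coefficients, and it concerns the top rank. Remark 5.2 gives a precise comparison.

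## 2 Problem Formulation

We let the number of experts, the sparsity level, the dimension, the radius and the thickness all vary together. The *geometric* question is which combination of them decides whether order-1 ties dominate, and with what constant. The *stochastic* question is how likely a randomly perturbed input is to lie near an order-$n$ tie, whatever its starting point.

**Contributions.**

1. **Non-asymptotic measure.** We bound the volume of each thickening for all biases, radii and thicknesses. The factor $\binom M{n+1}$ of the union bound is replaced by one of order $(k\sqrt{\log(M/k)})^n$ (Theorem 4.3).
2. **Relative volume.** Our main result, Theorem 4.5, gives matching upper and lower bounds for $U_n/U_m$, and its leading term with a uniform error. Low orders dominate exactly when $\epsilon k\sqrt{D\log(M/k)}\ll R$.
3. **Stochastic behavior and smoothing.** We obtain a near-tie inequality for Gaussian vectors at every rank, occupation-time bounds, and a tail bound for the number of experts added by local smoothing (Sections 5 and 6).

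## 3 Sparse Mixture-of-Experts and Discontinuities

### 3.1 Background on Sparse Mixture-of-Experts

Let $D\ge2$ and $1\le k<M$. The router computes the scores

$$z_i(x)=\langle w_i,x\rangle+b_i,\qquad x\in\mathbb R^D,\quad i=1,\dots,M,$$

and activates the $k$ experts with the largest scores. After rescaling the scores we may assume, as we do throughout, that $\|w_i\|\le1$. We write $z_{[1]}\ge\dots\ge z_{[M]}$ for the sorted scores and $g_j=z_{[j]}-z_{[j+1]}$ for their gaps.

**Definition 3.1 (Local conditioning).** With $u$ ranging over unit vectors in $\mathbb R^M$ that have at most $n+1$ nonzero entries, put

$$s_n=\min_{u:\ \sum_iu_i=0}\Big\|\sum_iu_iw_i\Big\|,\qquad L_n=\max_u\Big\|\sum_iu_iw_i\Big\|\le\sqrt{n+1}.$$

The sequence $s_n$ is nonincreasing, and $s_n>0$ says that any $n+1$ rows are affinely independent. Full row rank implies this for every $n$. Unit rows with $|\langle w_i,w_j\rangle|\le\mu$ for $i\ne j$ satisfy $1-n\mu\le s_n^2\le L_n^2\le1+n\mu$. So $s_n$ can stay close to 1 while $M$ grows exponentially in $D$.

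### 3.2 Discontinuities and Routing Polytopes

**Definition 3.2 (Order-$n$ discontinuity; Tran Huu et al., 2026).** For a set $J$ of $n+1$ experts, $\Gamma^{(n)}_J$ is the set of $x$ with $z_i(x)=z_{[k]}(x)=z_{[k+1]}(x)$ for all $i\in J$. The union of these sets is $\Gamma^{(n)}$.

In terms of ranks,

$$\Gamma^{(n)}=\bigcup_{a\in I_n}\{z_{[a]}=z_{[a+n]}\},\qquad I_n=\{a\in\mathbb Z:\ \max(1,k-n+1)\le a\le\min(k,M-n)\}.$$

For $J=\{i_0,\dots,i_n\}$, let $S_J$ be the flat on which the scores in $J$ agree, and let $A_J$ have rows $w_{i_l}-w_{i_0}$, $1\le l\le n$. The number

$$\nu_J=\sqrt{\det(A_JA_J^\top)/(n+1)}\ \in\ [s_n^n,L_n^n]$$

is the Jacobian of $u\mapsto\sum_iu_iw_i$ on the zero-sum subspace of $\mathbb R^J$.

**Definition 3.3 (Routing polytopes).** Let $P_j=\operatorname{conv}\{\sum_{i\in S}w_i:|S|=j\}$. For compact convex sets $K_1,\dots,K_n$, let $\mathsf V(K_1,\dots,K_n)$ be the coefficient of $t_1\cdots t_n$ in the $n$-th intrinsic volume $V_n(t_1K_1+\dots+t_nK_n)$. Put

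$$H_{a,n}=(2\pi)^{-n/2}\,\mathsf V(P_a,\dots,P_{a+n-1}),\qquad H_n=\frac1{n!}\sum_{a\in I_n}H_{a,n}.$$

These numbers do not depend on the biases. For example, $H_1$ is the Gaussian width of $P_k$.

## 4 Non-Asymptotic Measure of Thickened Discontinuities

We measure closeness to a tie both in input space and in logit space.

**Definition 4.1 (Euclidean thickening).** $T_\epsilon(\Gamma^{(n)})=\{x:\operatorname{dist}(x,\Gamma^{(n)})<\epsilon\}$.

**Definition 4.2 ($\ell_\infty$ thickening).** $T^{(\infty)}_\epsilon(\Gamma^{(n)})=\{x:\ z_{[a]}(x)-z_{[a+n]}(x)\le2\epsilon\text{ for some }a\in I_n\}$.

The second set consists of the inputs whose logits can be turned into an order-$n$ tie by changing each by at most $\epsilon$. For a router of full row rank it is the set in Definition 4.6 of Tran Huu et al. (2026). For other routers, their set lies between our two.

Let $\lambda^d$ be $d$-dimensional Hausdorff measure and $\omega_d$ the volume of the unit $d$-ball. Let $B_R\subset\mathbb R^D$ be the open ball of radius $R$ about the origin, with uniform distribution $\mathbb P_R$. Put

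$$\rho=\frac{\sqrt{D+1}}R,\qquad \tau_n=\frac{(2\pi)^{n/2}\,\omega_{D-n}}{\omega_DR^n}\le\rho^n,\qquad N_{k,n}=\binom{k+n}{n+1}-\binom k{n+1}.$$

One has $k^n/n!\le N_{k,n}\le nk^n$. The proofs for this section are in Appendices A.2–A.5. We begin with one order at a time.

**Theorem 4.3 (Measure of the thickenings).** *Let $1\le n<M$ and $s_n>0$. For all biases and all $R,\epsilon>0$,*

$$\mathbb P_R\big(T_\epsilon(\Gamma^{(n)})\big)\le\frac{\omega_n}{\sqrt{n+1}}\,\tau_nH_n\Big(\frac{L_n\epsilon}{s_n^2}\Big)^n,\qquad \mathbb P_R\big(T^{(\infty)}_\epsilon(\Gamma^{(n)})\big)\le\tau_nH_n\Big(\frac{2\epsilon}{s_n^2}\Big)^n. \tag{1}$$

*Moreover $H_n\le N_{k,n}\big(e\sqrt{2\log(nM/k)}\big)^n$. For orthonormal rows, the ratio of the two sides of each inequality in (1) tends to 1 as $R\to\infty$.*

**Remark 4.4.** Theorem 4.2 of Tran Huu et al. (2026) adds up the tubes around all $\binom M{n+1}$ tie flats, has a remainder term, and requires $R$ to be large relative to the biases. Theorem 4.3 has no remainder and no condition on $R$. For fixed $k$ and $s_n$, it grows with $M$ only as $\log^{n/2}M$.

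We now compare orders. Replacing $(z,k)$ by $(-z,M-k)$ changes neither the thickenings nor $H_n$, so we may take $k\le M/2$. The relevant parameters are a rescaled thickness $\theta$ and a rescaled bias $\eta$:

$$\Lambda=\sqrt{2\log(M/k)},\qquad \theta=\epsilon\rho k\Lambda,\qquad \eta=\|b\|_\infty\,\rho/\Lambda .$$

Choose either thickening, and let $U_n(R)$ be the volume of its intersection with $B_R$. In the Euclidean case put $c_n=\omega_n/\sqrt{n+1}$ and $q=1$. In the $\ell_\infty$ case put $c_n=2^n$ and $q=2$.

**Theorem 4.5 (Relative volume across orders).** *Fix $n\ge1$ and $s>0$. There is $c=c(n,s)>0$ such that the following hold whenever*

$$n<\min(M,D),\qquad k\le M/2,\qquad s_{n+1}\ge s,\qquad \eta\le c .$$

*All implied constants depend only on $n$ and $s$.*

1. *For every $\epsilon>0$ and $1\le m\le n$,*

$$\frac{U_n(R)}{\lambda^D(B_R)}\asymp\min\{1,\theta\}^n,\qquad \frac{U_n(R)}{U_m(R)}\asymp\min\{1,\theta\}^{n-m}.$$

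2. *Let $\chi_n$ be the average of $\nu_J^{-q}$ over $|J|=n+1$, with weights proportional to $\nu_J\lambda^{D-n}(\Gamma_J^{(n)}\cap B_R)$. If $\theta\le c$, then*

$$\frac{U_n(R)}{\lambda^D(B_R)}=c_n\,\chi_n\,\tau_n\,H_n\,\epsilon^n\,\big(1+O(\theta+\eta)\big).$$

3. *Suppose that $\theta\le c$ and that the rows are unit vectors with $|\langle w_i,w_j\rangle|\le\mu$ for $i\ne j$. Put $\delta=\theta+\eta+\mu+1/\Lambda$. Then for $1\le m\le n$,*

$$\frac{U_n(R)}{\lambda^D(B_R)}=c_nN_{k,n}(\epsilon\rho\Lambda)^n\big(1+O(\delta)\big),\qquad \frac{U_n(R)}{U_m(R)}=\frac{c_nN_{k,n}}{c_mN_{k,m}}(\epsilon\rho\Lambda)^{n-m}\big(1+O(\delta)\big).$$

**Remark 4.6.** Along any sequence of models satisfying the hypotheses, and for $m<n$, we have $U_n/U_m\to0$ if and only if $\theta\to0$. A small value of $\epsilon/R$ is not enough. As $\delta\to0$, part 3 gives $U_2/U_1\sim\pi\theta/\sqrt6$ for the Euclidean thickening and $U_2/U_1\sim2\theta$ for the $\ell_\infty$ thickening.

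The range of biases in the first estimate of part 1 is optimal up to the value of $c$. Take $k=1$, $b=(\beta,-\beta,\dots,-\beta)$ with $\beta>0$, $\theta=1$ and $\eta=3$. A point of either thickening must satisfy $\max_i|\langle w_i,x\rangle|\ge\beta-\epsilon\ge2\Lambda/\rho$. By the standard bound $\mathbb P_R(|\langle w_i,x\rangle|\ge t)\le2e^{-\rho^2t^2/2}$, this has probability at most $2M^{-3}$.

The proof also determines the size of the prefactor in the earlier theorem. That prefactor is built from the slice densities

$$\alpha_{J,n}=\lim_{R\to\infty}\frac{\lambda^{D-n}(\Gamma^{(n)}_J\cap B_R)}{\omega_{D-n}R^{D-n}}.$$

**Proposition 4.7 (Sum rule for slice densities).** *Let $n<\min(M,D)$, $k\le M/2$ and $s_{n+1}\ge s>0$. For all biases, with constants depending only on $n$ and $s$,*

$$\sum_J\nu_J\,\alpha_{J,n}=\frac{(2\pi)^{n/2}}{\sqrt{n+1}}\,H_n,\qquad \sum_J\alpha_{J,n}\asymp(k\Lambda)^n .$$

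**Remark 4.8.** Hence, for a fixed router and $R\to\infty$, the Euclidean leading term in part 2 reduces to that of Tran Huu et al. (2026). Our $\ell_\infty$ leading term is $n+1$ times theirs, because their computation uses a cube in the coordinates $A_Jx$ as the cross-section.

Some dependence on $s$ is necessary. If $k=1$ and the rows are equally spaced on a circle, then $\sum_J\alpha_{J,1}=M/2$.

**Idea of the proof.** The sum $F_j$ of the $j$ largest scores is convex, and its gradients lie in $P_j$. We modify $F_a,\dots,F_{a+n-1}$ so that they stay convex and all have a crease where $n$ consecutive gaps take prescribed values. The weighted area on which $n$ convex functions crease simultaneously is at most a mixed volume. This bounds the joint density of the gaps without a union bound over tie sets.

The underlying principle comes from mixed Monge–Ampère measures (Alesker et al., 1999; Passare & Rullgård, 2004). Colesanti & Hug (2000) used Steiner formulas in a related way to bound singular sets. What we add is the choice of convex functions, a quantitative converse, and the passage to tubes of positive thickness.

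## 5 Random Perturbation Process: Near Ties and Occupation Time

The upper bounds are uniform in the biases and in the dimension, so they pass to Gaussian inputs with any centre. The proofs for this section and the next are in Appendix A.6.

**Theorem 5.1 (Near ties of Gaussian scores).** *Let $Z$ be a Gaussian vector in $\mathbb R^M$ with arbitrary means and with variances at most 1. Suppose that $\operatorname{Var}\langle u,Z\rangle\ge s^2\|u\|^2$, with $s>0$, for every zero-sum $u$ with at most $n+1$ nonzero entries. Then for $1\le a\le M-n$ and $\epsilon>0$,*

$$\mathbb P\big(Z_{[a]}-Z_{[a+n]}\le\epsilon\big)\le\binom{a+n-1}{n}\Big(\frac{e\,\epsilon\sqrt{2\log(M/a)}}{s^2}\Big)^n .$$

**Remark 5.2.** For $a=1$ and largest variance 1, Theorem 3.2 of Shen (2026) gives the bound

$$\Big[\frac{2(1+e)\epsilon}{s^2}\Big(1+\frac{\max_{i,j}|\mathbb EZ_i-\mathbb EZ_j|}{s}+\sqrt{2\log(2M)}+2\sqrt n\Big)\Big]^n .$$

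It assumes that all principal covariance submatrices of size $n+1$ have eigenvalues at least $s^2$, and that all off-diagonal covariances are nonpositive. Theorem 3.4 there replaces the sign condition by one on regression coefficients. Theorem 5.1 needs neither extra condition, does not involve the means, and applies at every rank. Shen also obtains exponents smaller than $n$ for degenerate blocks, which we do not consider.

**Theorem 5.3 (Occupation time near order-$n$ discontinuities).** *Let $x_t=x_0+\sigma\mathbf B_t$, where $\mathbf B$ is standard Brownian motion and $\sigma\sigma^\top\succeq\sigma_0^2I$ with $\sigma_0>0$. Let $n<M$ and $s_n>0$, and put*

$$\ell=\frac{2e\,\epsilon\,N_{k,n}^{1/n}\sqrt{2\log(nM/k)}}{\sigma_0s_n^2}.$$

*For all $x_0$, all biases and $0\le t_0<t_1$, the expected time spent during $[t_0,t_1]$ in either thickening of $\Gamma^{(n)}$ is at most*

$$\int_{t_0}^{t_1}\min\{1,\ell^nt^{-n/2}\}\,dt .$$

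**Remark 5.4.** For $n=1$ this is at most $2\ell\sqrt{t_1}$. For $n\ge3$ it is at most $n\ell^2/(n-2)$, even over an infinite horizon. Theorem 5.3 of Tran Huu et al. (2026) is a sum of $\binom M{n+1}$ terms that depend on $x_0$ when $n\ge2$. It remains the better bound as $\epsilon\to0$ when $n\ge2$, $t_0=0$, and $x_0$ is fixed off all tie flats.

## 6 The Cost of $\ell_\infty$ Local Smoothing

The smoothing rule of Tran Huu et al. (2026) evaluates $X_\epsilon=\#\{j>k:\ z_{[k]}-z_{[j]}<\epsilon\}$ additional experts. The gap density bound controls all the tail probabilities of this number.

**Corollary 6.1.** *For all biases and $1\le n\le M-k$ with $s_n>0$,*

$$\mathbb P_R(X_\epsilon\ge n)\le\binom{k+n-1}{n}\Big(\frac{e\,\epsilon\rho\Lambda}{s_n^2}\Big)^n .$$

*If $y=e\,\epsilon\rho\Lambda/s_{M-k}^2<1$, then $\mathbb E X_\epsilon\le(1-y)^{-k}-1$.*

In particular, their budget of half an extra expert on average is respected whenever $\theta\le s_{M-k}^2/(3e)$.

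## 7 Conclusion

For locally well-conditioned routers with moderate biases, the single parameter $\theta$ governs the volumes of thickened discontinuities of every fixed order. The leading constants are mixed volumes of routing polytopes, and they become universal for incoherent routers. One limitation is that we have not tracked the dependence of the lower bounds on $n$ and $s$. Another is that our inputs are uniform in a ball or contain a Gaussian perturbation, while trained representations may be distributed differently.

## Impact Statement

This work is mathematical. It may inform the choice of smoothing widths in sparse models, and we see no specific societal risk in it.

## A Appendix

### A.1 Notation and Classical Tools

For a compact convex set $K$, let $h_K$ be its support function and $\mathsf w(K)=\mathbb Eh_K(G)$ its Gaussian width, where $G$ is standard Gaussian. For $t\in(0,\infty)^n$ write $K_t=\sum_jt_jK_j$. Let $\mathbf G$ be an $n\times D$ matrix with independent standard Gaussian entries. We use the following known results.

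**(T1)** (Schneider, 2014, Chapters 4, 5 and 7.) Steiner's formula reads $\lambda^D(B_R+K)=\sum_{r=0}^D\omega_{D-r}R^{D-r}V_r(K)$. The functional $V_r$ does not depend on the ambient dimension, and equals $\lambda^r$ on sets of dimension at most $r$. The function $V_n(K_t)$ is a homogeneous polynomial of degree $n$ with nonnegative coefficients. The coefficient $\mathsf V$ is monotone and translation invariant in each argument, and $\mathsf V(K,\dots,K)=n!V_n(K)$. Finally, $V_n^{1/n}$ is superadditive under Minkowski addition.

**(T2)** (Chevet, 1976; McMullen, 1991; Tsirelson, 1986.)

$$V_r(K)\le\frac{(\sqrt{2\pi}\,\mathsf w(K))^r}{r!},\qquad V_n(K)=\frac{(2\pi)^{n/2}}{n!\,\omega_n}\,\mathbb E\lambda^n(\mathbf GK).$$

**(T3)** (Gordon, 1985.) Suppose $K$ lies in the closed ball of radius $r$ about the origin. Then $\mathbb E\max_{\|u\|=1}h_{\mathbf GK}(u)\le\mathsf w(K)+r\sqrt n$ and $\mathbb E\min_{\|u\|=1}h_{\mathbf GK}(u)\ge\mathsf w(K)-r\sqrt n$. Both extrema are $r$-Lipschitz in $\mathbf G$. By Gaussian concentration, the variable $Y=\max_{\|u\|=1}|h_{\mathbf GK}(u)-\mathsf w(K)|$ therefore satisfies $(\mathbb EY^n)^{1/n}\le C_nr$.

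**(T4)** (Passare & Rullgård, 2004, §5; Colesanti et al., 2021, §4.) For a finite convex function $f$ on $\mathbb R^D$, the formula $\operatorname{MA}(f;E)=\lambda^D(\bigcup_{x\in E}\partial f(x))$ defines a Borel measure. For finite convex $f_j$ and $t_j\ge0$, $\operatorname{MA}(\sum_jt_jf_j;\cdot)$ is a polynomial in $t$ whose coefficients are nonnegative measures.

**(T5)** (Postnikov, 2009, Theorem 16.3(7), converted to Euclidean volume.) The hypersimplices $\Delta_j=\{u\in[0,1]^{n+1}:\sum_iu_i=j\}$ satisfy $\mathsf V(\Delta_1,\dots,\Delta_n)=n!\sqrt{n+1}$.

The number $\sqrt{2\pi}\,\omega_{d-1}/\omega_d$ is the mean length of a standard Gaussian vector in $\mathbb R^{d+1}$, so it lies in $[\sqrt d,\sqrt{d+1}]$. Thus

$$\Big(1-\frac r{D+1}\Big)^{r/2}\rho^r\le\tau_r\le\rho^r\qquad(0\le r\le D). \tag{2}$$

Combining (2), Steiner's formula and (T2) gives

$$\lambda^D(B_R+K)\le e^{\rho\,\mathsf w(K)}\,\lambda^D(B_R). \tag{3}$$

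Let $F_j=z_{[1]}+\dots+z_{[j]}=\max_{|S|=j}\sum_{i\in S}z_i$, with $F_0=0$. Then $|F_j-h_{P_j}|\le j\|b\|_\infty$.

### A.2 Simultaneous Creases of Convex Functions

**Lemma A.1.** *Let $1\le n\le D$, and let each of $\Phi_1,\dots,\Phi_n$ be a maximum of finitely many affine functions on $\mathbb R^D$. Suppose that $|\Phi_j-h_{K_j}|\le\beta<\infty$ for compact convex sets $K_j$ with $\mathsf w(K_j)\le\bar w$, where $\bar w>0$. Put*

$$\mathfrak m=\int_{B_R}\mathsf V\big(\partial\Phi_1(x),\dots,\partial\Phi_n(x)\big)\,d\lambda^{D-n}(x).$$

*Then*

$$0\le\omega_{D-n}R^{D-n}\,\mathsf V(K_1,\dots,K_n)-\mathfrak m\le2ne^n\,\beta\rho^2\,(\rho\bar w)^{n-1}\,\lambda^D(B_R).$$

*Proof.* Let $\Phi_t=\sum_jt_j\Phi_j$ and $E_t=\bigcup_{x\in B_R}(x+\partial\Phi_t(x))$.

**Step 1 ($\mathfrak m$ is a coefficient).** Partition $\mathbb R^D$ into finitely many cells, according to which affine pieces attain the maximum in each $\Phi_j$. On a cell $\mathcal C$, each $\partial\Phi_j$ is constant and equals the convex hull of the active slopes. The cell is relatively open in a flat, of codimension $r(\mathcal C)$ say. The set $\partial\Phi_t=\sum_jt_j\partial\Phi_j$ lies in a translate of the normal space of this flat.

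The sets $x+\partial\Phi_t(x)$ are pairwise disjoint, because subdifferentials are monotone. Hence

$$\lambda^D(E_t)=\sum_{\mathcal C}\lambda^{D-r(\mathcal C)}(\mathcal C\cap B_R)\;V_{r(\mathcal C)}\Big(\sum_jt_j\,\partial\Phi_j|_{\mathcal C}\Big).$$

Only cells with $r(\mathcal C)=n$ contribute to the coefficient of $t_1\cdots t_n$. The same is true of $\mathfrak m$: its integrand vanishes when $r(\mathcal C)<n$, and the cell is $\lambda^{D-n}$-null when $r(\mathcal C)>n$. So this coefficient equals $\mathfrak m$.

**Step 2 (comparison of coefficients).** Let $\psi(x)=\max_{\|p\|\le R}(\langle p,x\rangle-\|p\|^2/2)$ and $f_t=\psi+\Phi_t$. Since $\nabla\psi(x)=x$ on $B_R$, we have $\operatorname{MA}(f_t;B_R)=\lambda^D(E_t)$.

The function $f_t-h_{\bar B_R+K_t}$ is bounded, so the convex conjugate $f_t^*$ has domain $\bar B_R+K_t$. The range of $\partial f_t$ lies between this domain and its interior. Therefore

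$$\mathcal D(t):=\lambda^D(B_R+K_t)-\lambda^D(E_t)=\operatorname{MA}(f_t;\mathbb R^D\setminus B_R).$$

By (T4), the polynomial $\mathcal D$ has nonnegative coefficients. By Step 1 and Steiner's formula, its coefficient of $t_1\cdots t_n$ is the difference in the statement. That difference is thus nonnegative, and at most $\mathcal D(t)/(t_1\cdots t_n)$ for every $t$.

**Step 3 (the deficit is small).** Put $\beta_t=\beta\sum_jt_j$. Then $|\Phi_t^*|\le\beta_t$ on $K_t$, and $\Phi_t^*=+\infty$ elsewhere. Given $y$, let $p$ minimize $\frac12\|y-p\|^2+\Phi_t^*(p)$, and put $x=y-p$. Then $x\in\partial\Phi_t^*(p)$, so $y\in x+\partial\Phi_t(x)$. Comparing $p$ with the point of $K_t$ nearest to $y$ gives

$$\|x\|^2\le\operatorname{dist}(y,K_t)^2+4\beta_t .$$

Suppose $4\beta_t<R^2$, and let $\xi=(1-4\beta_t/R^2)^{1/2}$. Then $E_t$ contains $B_{\xi R}+K_t$, which contains a translate of $\xi(B_R+K_t)$. Since $1-\xi^D\le2D\beta_t/R^2$, we obtain

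$$\mathcal D(t)\le2\rho^2\beta_t\,\lambda^D(B_R+K_t).$$

This also holds if $4\beta_t\ge R^2$, because then $2\rho^2\beta_t\ge1$. Now take $t_j=1/(\rho\bar w)$ for all $j$. By (3), $\lambda^D(B_R+K_t)\le e^n\lambda^D(B_R)$, and Step 2 finishes the proof. ∎

**Proposition A.2 (Joint density of consecutive gaps).** *Let $s_n>0$ and $1\le a\le M-n$. For all biases, the vector $g=(g_a,\dots,g_{a+n-1})$ has under $\mathbb P_R$ a density bounded by $\tau_nH_{a,n}/s_n^{2n}$. For a standard Gaussian input, it has a density bounded by $H_{a,n}/s_n^{2n}$.*

*Proof.* Note that $s_n>0$ forces $n\le D$.

**Step 1 (change of coordinates).** For $0\le j\le n+1$ put

$$\bar F_j=\Big(1-\frac j{n+1}\Big)F_{a-1}+\frac j{n+1}F_{a+n},\qquad u_j=F_{a-1+j}-\bar F_j .$$

The sequence $j\mapsto F_j(x)$ is concave, so $u_j\ge0$. Also $u_0=u_{n+1}=0$ and $g_{a-1+j}=2u_j-u_{j-1}-u_{j+1}$ for $1\le j\le n$. Thus $g=\mathsf Cu$, where $u=(u_1,\dots,u_n)$ and the tridiagonal matrix $\mathsf C$ has determinant $n+1$.

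Up to a null set, $\mathbb R^D$ is the union of the open chambers $\mathcal O$ on which the scores have a fixed strict order. Let $J=J(\mathcal O)$ be the set of experts at ranks $a,\dots,a+n$. On $\mathcal O$ all the $F_j$ are affine. There $g$ has $n$-dimensional Jacobian $\sqrt{n+1}\,\nu_J$, so $u$ has Jacobian $\nu_J/\sqrt{n+1}$. By Fubini's theorem, $g$ has a density whose value at $\mathsf C\gamma$ is

$$\frac1{\lambda^D(B_R)}\sum_{\mathcal O}\frac{\lambda^{D-n}(\mathcal O\cap B_R\cap\{u=\gamma\})}{\sqrt{n+1}\,\nu_{J(\mathcal O)}}. \tag{4}$$

**Step 2 (moving the creases).** Fix $\gamma\in\mathbb R^n$, and for $1\le j\le n$ define

$$\Phi_j=\max\{F_{a-1+j}-\gamma_j,\ \bar F_j\}=\bar F_j+(u_j-\gamma_j)_+ .$$

The first expression shows that $\Phi_j$ is a maximum of finitely many affine functions. Since $u_j\ge0$, it differs from $F_{a-1+j}$ by at most $|\gamma_j|$. So Lemma A.1 applies with $K_j=P_{a-1+j}$.

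On $\mathcal O\cap\{u=\gamma\}$, the set $\partial\Phi_j$ is a translate of the segment $[0,\nabla u_j]$. There the integrand of $\mathfrak m$ is the Jacobian of $u$. It is nonnegative elsewhere, so

$$\sum_{\mathcal O}\frac{\nu_{J(\mathcal O)}}{\sqrt{n+1}}\,\lambda^{D-n}(\mathcal O\cap B_R\cap\{u=\gamma\})\le\mathfrak m\le\tau_nH_{a,n}\,\lambda^D(B_R).$$

Comparing with (4) and using $\nu_J^2\ge s_n^{2n}$ proves the first claim.

**Step 3 (Gaussian input).** Pad the rows with zeros to dimension $D'$, and take $R=\sqrt{D'+1}$. This leaves $H_{a,n}$ and $s_n$ unchanged, and gives $\tau_n\le1$. As $D'\to\infty$, the first $D$ coordinates of a uniform point in the ball converge in law to a standard Gaussian vector. Since $g$ is continuous, the portmanteau theorem gives $\mathbb P(g\in O)\le H_{a,n}s_n^{-2n}\lambda^n(O)$ for every open $O$. This proves the second claim. ∎

### A.3 Size of the Mixed Volumes

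From now on, implied constants depend only on $n$ and $s$. We use $\max(1,l-n+1)\ge l/n$ for integers $l\ge1$. It shows that for $a\in I_n$ and $a\le j<a+n$,

$$k/n\le j\le nk,\qquad M-j\ge(M-k)/n . \tag{5}$$

Also $\sum_{a\in I_n}\binom{a+n-1}n\le N_{k,n}$, with equality when $M\ge k+n$.

**Lemma A.3.** *Let $n<M$ and $s_n\ge s>0$.*

*(i) For $1\le a\le M-n$,*

$$\frac{H_{a,n}}{n!}\le\binom{a+n-1}n\Big(e\sqrt{2\log(M/a)}\Big)^n .$$

*Consequently $H_n\le N_{k,n}\big(e\sqrt{2\log(nM/k)}\big)^n$.*

*(ii) If $k\le M/2$, then $H_n\asymp(k\Lambda)^n$ and*

$$s_1^n-O(1/\Lambda)\le\frac{H_n}{N_{k,n}\Lambda^n}\le1+O(1/\Lambda). \tag{6}$$

*Proof.* Write $\mathsf w_j=\mathsf w(P_j)$, which is positive for $1\le j<M$.

**Step 1 (upper bound).** For $t>0$, Jensen's inequality gives

$$e^{t\mathsf w_j/j}\le\frac1j\,\mathbb E\sum_{i=1}^Me^{t\langle w_i,G\rangle}\le\frac Mj\,e^{t^2/2}.$$

Optimizing in $t$ yields $\mathsf w_j\le j\sqrt{2\log(M/j)}$. The set $K=\sum_{j=a}^{a+n-1}P_j/\mathsf w_j$ has Gaussian width $n$. Keeping one term in the expansion of $V_n(K)$ and using (T2), we get $H_{a,n}/\prod_j\mathsf w_j\le n^n/n!\le e^n$. Since $\prod_{j=a}^{a+n-1}j=n!\binom{a+n-1}n$, this proves the first bound in (i). The second follows from (5).

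**Step 2 (widths from below).** Now let $k\le M/2$, so that $\Lambda>1$. Choose $j$ disjoint groups of $N=\lfloor M/j\rfloor$ experts. Then $h_{P_j}(G)$ is at least the sum of the group maxima of $\langle w_i,G\rangle$. We have $\|w_i-w_l\|^2\ge2s_1^2$ for $i\ne l$. By the Sudakov–Fernique inequality, each group maximum has mean at least $s_1$ times the expected maximum of $N$ independent standard normals. The latter is at least $\sqrt{2\log N}-O(1)$. Hence, for $j$ as in (5),

$$s_1\Lambda-O(1)\le\mathsf w_j/j\le\Lambda+O(1). \tag{7}$$

**Step 3 (proof of (6)).** If $M/k<n+1$, then $\Lambda=O(1)$, and (6) follows from (i) and $s_1\le\sqrt2$. So assume $M/k\ge n+1$, which gives $M\ge k+n$.

We use the near-roundness of random projections, in the spirit of Paouris et al. (2017). Taking coefficients in (T2) gives

$$H_{a,n}=\mathbb E\,v,\qquad v=V(\mathbf GP_a,\dots,\mathbf GP_{a+n-1})/\omega_n,$$

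where $V$ is the usual mixed volume in $\mathbb R^n$. Let $Y_j$ be the variable in (T3) for $P_j$, so that $(\mathbb EY_j^n)^{1/n}=O(j)$. The set $\mathbf GP_j$ lies in the ball of radius $\mathsf w_j+Y_j$. It contains the ball of radius $\mathsf w_j-Y_j$ when this is positive. By monotonicity,

$$\prod_j(\mathsf w_j-Y_j)_+\le v\le\prod_j(\mathsf w_j+Y_j).$$

Therefore $|v-\prod_j\mathsf w_j|\le\prod_j(\mathsf w_j+Y_j)-\prod_j\mathsf w_j$. Hölder's inequality now gives $H_{a,n}=\prod_j\mathsf w_j+O(k^n\Lambda^{n-1})$ for $a\in I_n$. Insert (7) and sum over $a$ to obtain (6).

**Step 4 (bounded $\Lambda$).** Since $s_1\ge s$, (6) gives $H_n\asymp(k\Lambda)^n$ once $\Lambda$ exceeds a constant. It remains to show that $H_n\gtrsim k^n$ in all cases.

Choose $r=\lfloor M/(n+1)\rfloor\gtrsim M$ disjoint sets $J_1,\dots,J_r$ of $n+1$ experts, and put

$$K=\frac k{nM}\sum_{l=1}^r\operatorname{conv}\{w_i:i\in J_l\}.$$

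Let $j$ be as in (5), and pick any $i_l\in J_l$. The vector

$$p=\frac jM\mathbf 1+\frac k{nM}\sum_l\Big(\mathbf 1_{\{i_l\}}-\frac{\mathbf 1_{J_l}}{n+1}\Big)$$

lies in $[0,1]^M$ and has coordinate sum $j$, so $\sum_ip_iw_i\in P_j$. Thus $P_j$ contains a translate of $K$. The $l$-th simplex has $n$-volume $\sqrt{n+1}\,\nu_{J_l}/n!\ge s^n/n!$. By (T1), for every $a$ in the nonempty set $I_n$,

$$\mathsf V(P_a,\dots,P_{a+n-1})\ge n!\,V_n(K)\ge\Big(\frac{krs}{nM}\Big)^n\gtrsim k^n .\qquad∎$$

### A.4 Measure of One Order

*Proof of Theorem 4.3.* The bound on $H_n$ is Lemma A.3(i). The event $z_{[a]}-z_{[a+n]}\le2\epsilon$ confines $(g_a,\dots,g_{a+n-1})$ to a simplex of volume $(2\epsilon)^n/n!$. Apply Proposition A.2 and sum over $a\in I_n$ to get the second inequality in (1).

For the first, let $\|x-y\|<\epsilon$ and $z_{[a]}(y)=z_{[a+n]}(y)=z^*$ with $a\in I_n$. Put $\xi=z(x)-z(y)$. At most $a-1$ scores exceed $z^*$ at $y$. So among the $a+l-1$ best experts at $x$, at least $l$ have score at most $z^*$ at $y$. It follows that the $l$-th largest entry of $\xi$ is at least $z_{[a+l-1]}(x)-z^*$. Symmetrically, its $l$-th smallest entry is at most $z_{[a+n-l+1]}(x)-z^*$.

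The nonzero numbers $z_{[j]}(x)-z^*$, $a\le j\le a+n$, are therefore dominated in absolute value by distinct entries of $\xi$. Hence

$$\sum_{j=a}^{a+n}(z_{[j]}(x)-z^*)^2\le\max_{|J|=n+1}\sum_{i\in J}\langle w_i,x-y\rangle^2\le L_n^2\epsilon^2 .$$

After its mean is subtracted, $(z_{[j]}(x))_{j=a}^{a+n}$ is thus a nonincreasing zero-sum vector of norm at most $L_n\epsilon$. Such vectors fill an $n$-volume of $\omega_n(L_n\epsilon)^n/(n+1)!$. Passing to consecutive differences multiplies this volume by $\sqrt{n+1}$. Apply Proposition A.2 and sum over $a$.

For orthonormal rows, $s_n=L_n=\nu_J=1$. The sharpness assertion then follows from part 2 of Theorem 4.5, whose proof does not use that assertion. ∎

For $|J|=n+1$, let $\mathcal R_{J,a}$ be the open set on which exactly $a-1$ scores outside $J$ lie strictly above all scores in $J$, and all other scores outside $J$ lie strictly below them. For fixed $a$, these sets are disjoint. If $s_{n+1}>0$, then points where $n+2$ scores agree form a $\lambda^{D-n}$-null set. Up to this null set, $\Gamma^{(n)}_J$ is the disjoint union of the sets $S_J\cap\mathcal R_{J,a}$, $a\in I_n$.

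**Lemma A.4.** *Under the hypotheses of Proposition 4.7, put $\Sigma(R)=\sum_J\nu_J\lambda^{D-n}(\Gamma_J^{(n)}\cap B_R)$. For every $R>0$,*

$$1-O(\eta)\le\frac{\sqrt{n+1}\;\Sigma(R)}{\tau_nH_n\,\lambda^D(B_R)}\le1 .$$

*Proof.* Fix $a\in I_n$. Apply Lemma A.1 to $\Phi_j=F_{a-1+j}$, with $\beta=nk\|b\|_\infty$ and $\bar w\asymp k\Lambda$.

If one of $g_a(x),\dots,g_{a+n-1}(x)$ is positive, the corresponding subdifferential is a point, and the integrand of $\mathfrak m$ vanishes. Otherwise, outside the null set above, $x\in S_J\cap\mathcal R_{J,a}$ for some $J$. Then $\partial\Phi_j(x)$ is a translate of the image of $\Delta_j\subset\mathbb R^J$ under $u\mapsto\sum_iu_iw_i$. By (T5), the integrand is $n!\sqrt{n+1}\,\nu_J$.

Summing over $a$ and dividing by $n!\,\lambda^D(B_R)$ gives

$$0\le\tau_nH_n-\frac{\sqrt{n+1}\,\Sigma(R)}{\lambda^D(B_R)}=O\big(\eta\,(\rho k\Lambda)^n\big).$$

Finally, $\tau_nH_n\asymp(\rho k\Lambda)^n$ by (2) and Lemma A.3(ii). ∎

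*Proof of Proposition 4.7.* The limits $\alpha_{J,n}$ exist because $\Gamma_J^{(n)}$ is a finite union of polyhedra. Let $R\to\infty$ in Lemma A.4 to get the identity. Then use $\nu_J\asymp1$ and Lemma A.3(ii). ∎

### A.5 Relative Volume Across Orders

We prove part 2 of Theorem 4.5 first, in four steps:

1. Replace the thickening by tubes around single flats.
2. Slice each tube, and control the boundary of the ball.
3. Shrink the slices to the flat, bounding the loss by the gap density of order $n+1$.
4. Evaluate the limit by Lemma A.4.

*Proof of Theorem 4.5.* Assume $\theta,\eta\le c$ with $c\le1$ small. Write $T$ for the chosen thickening of $\Gamma^{(n)}$, $|B|=\lambda^D(B_R)$, and $\kappa=\rho k\Lambda$, so that $\theta=\kappa\epsilon$.

For $a\in I_n$, call $g_a,\dots,g_{a+n-1}$ the *inner gaps*. Call $g_{a-1}$ and $g_{a+n}$, where they exist, the *outer gaps*. The inner gaps together with one outer gap form $n+1$ consecutive gaps whose first index lies in $I_{n+1}$. By Proposition A.2 and Lemma A.3(i),

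$$\text{these } n+1 \text{ gaps have joint density } O(\kappa^{n+1}) \text{ under } \mathbb P_{R'} \text{ for every } R'\ge R. \tag{8}$$

**Step 1 (reduction to single flats).** Let $S_J^\perp$ be the normal space of $S_J$. In the Euclidean case, let $Q_J$ be its open unit ball. In the $\ell_\infty$ case, let

$$Q_J=\{v\in S_J^\perp:\ |\langle w_i-w_l,v\rangle|\le2\text{ for all }i,l\in J\}.$$

In the latter case $A_JQ_J$ is the set of $\xi\in\mathbb R^n$ such that $0,\xi_1,\dots,\xi_n$ lie in an interval of length 2. This set has volume $(n+1)2^n$. So in both cases

$$\lambda^n(Q_J)=c_n\sqrt{n+1}\;\nu_J^{1-q}. \tag{9}$$

Put $Z_a=\bigcup_J\mathcal R_{J,a}\cap(S_J+\epsilon Q_J)$ and $\mathcal B=T^{(\infty)}_{2\epsilon}(\Gamma^{(n+1)})$. The set $\mathcal B$ is empty if $M=n+1$. Otherwise $\mathbb P_R(\mathcal B)=O(\theta^{n+1})$ by (1) and Lemma A.3(i). We claim that

$$\mathbf 1_T=\sum_{a\in I_n}\mathbf 1_{Z_a}\quad\text{outside }\mathcal B .$$

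Let $x\notin\mathcal B$. Call $a\in I_n$ *tight* if $z_{[a]}(x)-z_{[a+n]}(x)\le2\epsilon$. Membership in $Z_a$ makes $a$ tight. So does lying within Euclidean distance $\epsilon$ of $\{z_{[a]}=z_{[a+n]}\}$. If no index is tight, both sides of the claim vanish at $x$.

Suppose $a$ is tight. Its outer gaps exceed $2\epsilon$, since $x\notin\mathcal B$. Every other index in $I_n$ has one of these among its inner gaps, so it is not tight. Moreover, the open $\epsilon$-ball about $x$ lies in a single set $\mathcal R_{J,a}$. Within that ball, $\Gamma^{(n)}$ therefore coincides with $S_J$. In the Euclidean case, both $x\in T$ and $x\in Z_a$ are thus equivalent to $\operatorname{dist}(x,S_J)<\epsilon$. In the $\ell_\infty$ case both hold. This proves the claim. Since $|I_n|\le n$,

$$U_n(R)=\sum_{a\in I_n}\lambda^D(Z_a\cap B_R)+O(\theta^{n+1})|B| . \tag{10}$$

**Step 2 (slicing).** Suppose $v\in S_J^\perp$ and the numbers $\langle w_i,v\rangle$, $i\in J$, lie in an interval of length $2h$. Write $v=\sum_{i\in J}u_iw_i$ with $\sum_iu_i=0$, so that $\|u\|\le\|v\|/s$. Then $\|v\|^2=\sum_iu_i\langle w_i,v\rangle\le h\|u\|_1$, which gives $\|v\|\le h\sqrt{n+1}/s$.

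Consequently $\|v\|=O(1)$ on $Q_J$, and the point $y_J$ of $S_J$ nearest the origin has norm $O(\|b\|_\infty)$. For $y\in S_J$, $v\in Q_J$ and $0\le t\le\epsilon$,

$$\big|\,\|y+tv\|^2-\|y\|^2\big|=\big|2t\langle y_J,v\rangle+t^2\|v\|^2\big|\le\zeta R^2,$$

where $\zeta=O\big(\epsilon(\|b\|_\infty+\epsilon)/R^2\big)$. We have $D\zeta=O(\theta(\eta+\theta))$, which is at most $1/2$ if $c$ is small. Put $R_\pm=R\sqrt{1\pm\zeta}$ and

$$\Psi(t,r)=\sum_{a\in I_n}\sum_J\int_{Q_J}\int_{S_J\cap B_r}\mathbf 1\{y+tv\in\mathcal R_{J,a}\}\,dy\,dv .$$

By Fubini's theorem,

$$\epsilon^n\Psi(\epsilon,R_-)\le\sum_{a\in I_n}\lambda^D(Z_a\cap B_R)\le\epsilon^n\Psi(\epsilon,R_+). \tag{11}$$

**Step 3 (shrinking the slices).** Fix $r\in\{R_-,R_+\}$ and $t,t'\in(0,\epsilon]$. Let $y\in S_J\cap B_r$ and $v\in Q_J$. Suppose that $x=y+tv$ lies in $\mathcal R_{J,a}$ but $y+t'v$ does not. Then at $x$ every inner gap is at most $2t$, and some outer gap is $O(|t-t'|)$. Also $x\in B_{R'}$ with $R'=R\sqrt{1+2\zeta}$, and $\lambda^D(B_{R'})\le e^{D\zeta}|B|$.

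By (8), for each $a$ the points $x$ with these properties have volume $O(t^n|t-t'|\kappa^{n+1})|B|$. Now change variables by $dx=t^n\,dy\,dv$, and use the disjointness of the sets $\mathcal R_{J,a}$ in $J$. This gives

$$\Psi(t,r)-\Psi(t',r)\le O(|t-t'|\,\kappa^{n+1})|B| .$$

The same bound holds with $t$ and $t'$ exchanged.

For almost every $y\in S_J$, no score outside $J$ equals the common score of $J$. For such $y$, the indicator in $\Psi$ is constant for small $t\ge0$. By dominated convergence, $\Psi(\cdot,r)$ is continuous at 0. Hence

$$\Psi(\epsilon,r)=\Psi(0,r)+O(\theta\kappa^n)|B| . \tag{12}$$

**Step 4 (the main term).** We have $\Psi(0,r)=\sum_J\lambda^n(Q_J)\,\lambda^{D-n}(\Gamma_J^{(n)}\cap B_r)$, which is nondecreasing in $r$. Lemma A.4 at the radii $R_\pm$ gives

$$\sqrt{n+1}\,\Sigma(R_\pm)=(1\pm\zeta)^{(D-n)/2}\,\tau_nH_n|B|\,(1+O(\eta)),$$

where $\tau_n$ still refers to the radius $R$. Since $\lambda^n(Q_J)=O(\nu_J)$ and $\tau_nH_n\asymp\kappa^n$,

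$$\Psi(0,R_+)-\Psi(0,R_-)=O\big(\Sigma(R_+)-\Sigma(R_-)\big)=O\big((\theta+\eta)\kappa^n\big)|B| .$$

Together with (10)–(12), this yields

$$U_n(R)=\epsilon^n\Psi(0,R)+O\big((\theta+\eta)\theta^n\big)|B| .$$

For small $c$, Lemma A.4 gives $\Sigma(R)>0$, so $\chi_n$ is well defined. By (9) and Lemma A.4,

$$\Psi(0,R)=c_n\chi_n\sqrt{n+1}\,\Sigma(R)=c_n\chi_n\tau_nH_n|B|\,(1+O(\eta)).$$

Since $\chi_n\asymp1$ and $\tau_nH_n\epsilon^n\asymp\theta^n$, part 2 follows.

**Part 1.** After decreasing $c$, part 2 gives $U_n(R)\asymp\theta^n|B|$ for $\theta\le c$. For $\theta>c$, monotonicity in $\epsilon$ gives $c^n|B|\lesssim U_n(R)\le|B|$. The hypotheses also hold for each $m\le n$, because $s_{m+1}\ge s_{n+1}$. Take the smallest of the constants $c$ for these orders, and divide.

**Part 3.** The Gram matrix of the rows has trace $M$ and rank at most $D$. Its squared Frobenius norm is therefore at least $M^2/D$, and it is at most $M+M^2\mu^2$. Hence $1/D\le1/M+\mu^2=O(\delta)$, and (2) gives $\tau_n=\rho^n(1+O(\delta))$.

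The bounds following Definition 3.1, together with $\nu_J\asymp1$, give $\chi_n=1+O(\mu)$ and $s_1^n\ge1-O(\mu)$. By (6), $H_n=N_{k,n}\Lambda^n(1+O(\delta))$. Substituting into part 2 proves the first formula. By part 1, its factor $1+O(\delta)$ is bounded above and below by positive constants. We may therefore divide the formulas for $n$ and $m$. ∎

### A.6 Gaussian Perturbations and Smoothing

*Proof of Theorem 5.1.* Write $Z_i=\langle w_i,G\rangle+b_i$. The hypotheses say that $\|w_i\|\le1$ and $s_n\ge s$. The event confines $n$ consecutive gaps to a simplex of volume $\epsilon^n/n!$. Apply the Gaussian part of Proposition A.2 and Lemma A.3(i). ∎

*Proof of Theorem 5.3.* For fixed $t>0$, the point $x_t$ has the law of $Y+\sigma_0\sqrt t\,G$, with $Y$ independent of $G$. Condition on $Y$, and apply Theorem 5.1 to $z(x_t)/(\sigma_0\sqrt t)$ with width $2\epsilon/(\sigma_0\sqrt t)$. Summing over $a\in I_n$ and using (5) gives

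$$\mathbb P\big(x_t\in T^{(\infty)}_\epsilon(\Gamma^{(n)})\big)\le\min\{1,\ell^nt^{-n/2}\}.$$

The Euclidean thickening is contained in the $\ell_\infty$ thickening. Integrate over $t$. ∎

*Proof of Corollary 6.1.* If $X_\epsilon\ge n$, then $g_k+\dots+g_{k+n-1}<\epsilon$. Proposition A.2 and Lemma A.3(i) with $a=k$ give the tail bound. For the mean, sum over $n\le M-k$, using $s_n\ge s_{M-k}$ and $\sum_{n\ge1}\binom{k+n-1}ny^n=(1-y)^{-k}-1$. ∎
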